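# The Approximability of Maximum Flow with Conflicts in Networks of Bounded Depth and Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

In the maximum flow problem with conflict graph, certain pairs of arcs may not both carry flow. Pferschy and Schauer showed that this problem is strongly $\mathcal{NP}$-hard, and as hard to approximate as independent set, even when the pairs are disjoint.

We determine its approximability when three parameters are fixed: the maximum length $L$ of a source–sink path, the maximum capacity $U$, and the maximum degree $\Delta$ of the conflict graph. Unless $\mathcal{NP}\subseteq\mathcal{BPP}$, the best ratio of a randomized polynomial time algorithm is
$$\min\{\Delta LU,\ (\Delta+1)^{L/2}\}^{1\pm o(1)}$$
as $L\to\infty$, uniformly in $U$ and $\Delta$. For disjoint pairs and any fixed $U\ge 2^{L/2}$, this raises the known lower bound from $\Omega(L/\log^2L)$ to $2^{(1/2-o(1))L}$, and the constant $1/2$ is optimal. If capacities are unbounded and both $\Delta$ and $L$ are large, the exponent $L/2$ becomes $(1-o(1))L$.

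**Keywords:** maximum flow problem; conflict graph; approximation threshold

## 1 Introduction

We consider the *maximum flow problem with conflict graph (MFCG)* of Pferschy and Schauer [15]. An instance consists of a digraph $G=(N,A)$ with $m$ arcs, a source $s$, a sink $t$, positive integer capacities $u_a$, and an undirected *conflict graph* $H=(A,E)$. Writing $|x|$ for the value of an $s$-$t$ flow $x$, the problem is

$$
\begin{aligned}
(MFCG)\qquad \max\ & |x|\\
\text{s.t. }\ & x \text{ is an } s\text{-}t \text{ flow with } 0\le x_a\le u_a && \forall a\in A,\\
& x_a=0\ \vee\ x_b=0 && \forall \{a,b\}\in E.
\end{aligned}
$$

Flows satisfying these constraints are *feasible*, and $\mathrm{OPT}$ is the optimal value. Restricting $G$ to the support of an optimal solution leaves an ordinary flow problem. Hence some optimal flow is integral and has acyclic support, and is therefore a sum of $\mathrm{OPT}$ unit flows on $s$-$t$ paths. A randomized algorithm has *ratio* $\rho$ if it returns a feasible flow of expected value at least $\mathrm{OPT}/\rho$.

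**Definition 1** *The depth of a network is the largest number of arcs on a simple directed $s$-$t$ path. For positive integers $L,U,\Delta$, the problem $MFCG(L,U,\Delta)$ is the restriction of MFCG to depth at most $L$, capacities at most $U$, and conflict graphs of maximum degree at most $\Delta$. Throughout, $\kappa=\Delta+1$.*

The three parameters are constants, and the degree of a polynomial running time may depend on them. As in [15], a *2-ladder* is a graph consisting of isolated edges.

The main theorem of [15] says that MFCG is strongly $\mathcal{NP}$-hard for a 2-ladder and a network of disjoint paths. Its proof turns each vertex of degree $d$ of an independent set instance into a path of length $d$, and it preserves solution values. Together with Theorem 1 below, this gives a lower bound of $\Omega(L/\log^2L)$ on the ratio for 2-ladders at depth $L$. To our knowledge this is the best bound available so far. Disjoint paths cannot give much more, since choosing them greedily by capacity has ratio $\Delta L$.

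We show that general networks can be exponentially harder, and we determine by how much.

- For every $\varepsilon\in(0,1/2)$ and all sufficiently large $L$, any polynomial time algorithm for $MFCG(L,U,\Delta)$ has ratio
$$\Omega_\varepsilon\Big(\frac{\Delta L}{\log^2(\Delta L)}\cdot\min\{U,\ \kappa^{(1/2-\varepsilon)L}\}\Big)$$
unless $\mathcal{NP}\subseteq\mathcal{BPP}$ (Theorem 3). For $\Delta=1$ the conflict graph can be taken to be a 2-ladder.
- A greedy algorithm has ratio $\Delta LU$ (Theorem 4). So for $U\le\kappa^{(1/2-\varepsilon)L}$ the lower bound is tight up to a factor $O_\varepsilon(\log^2(\Delta L))$.
- For every fixed $U$, however large, a randomized algorithm has ratio $(\Delta L)^{O(1)}\kappa^{L/2}$ (Theorem 5). This is roughly the square root of the ratio $\kappa^L$ obtained by resolving conflicts at random.

Corollary 1 combines these bounds into the threshold stated in the abstract. Section 4 shows that, for large $\Delta$ and $L$, the last result needs the assumption that $U$ is fixed.

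### 1.1 Related Literature

The journal version [16] of [15] obtains hardness for disjoint paths of length three and excludes any approximation guarantee on unrestricted instances. The latter also follows from the hardness of finding a path that avoids forbidden pairs [8]. It requires unbounded depth, since short paths can be enumerated. Later work on MFCG concerns exact methods [14, 17] and heuristics [5]. Conflicts in path, tree and matching problems are treated in [6], and conflicts in transportation problems in [7].

Our lower bound rests on theorems of Bhangale and Khot [4], who build on [2], and of Minzer and Zheng [13]. The reduction contains the paths of [15] as one component. It also uses random sparsification, which goes back to Trevisan [18]. From Lee and Manurangsi [11] we take the idea of sparsifying an instance whose gap is much larger than the target degree.

Our algorithm uses the classical random-order independent set (see [1]) and rounding with alterations in the style of [3]. Its analysis adapts the second moment method for random paths from percolation theory (see [12, Ch. 5]). The new step is the choice of an interval on each path in Lemmas 4 and 5, which produces the exponent $L/2$.

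## 2 *MFCG* of Bounded Depth is Hard to Approximate

We use two known results. Let $\alpha(\Gamma)$ be the independence number of a graph $\Gamma$. The first result is stated in its gap form.

**Theorem 1** [4] *There are constants $c_0>0$ and $d_0$ such that for every $d\ge d_0$ a randomized polynomial time reduction maps a SAT formula to a graph $\Gamma$ of maximum degree at most $d$ and positive numbers $\alpha_1,\alpha_0$ with $\alpha_1/\alpha_0\ge c_0d/\log^2d$. With probability at least $2/3$, we have $\alpha(\Gamma)\ge\alpha_1$ if the formula is satisfiable and $\alpha(\Gamma)\le\alpha_0$ if it is not.*

A *label cover instance* $\Psi$ consists of a bipartite graph on left and right variables, label sets $\Sigma_1$ and $\Sigma_2$ for the two sides, and a map $\phi:\Sigma_1\to\Sigma_2$ for every edge. A labeling satisfies an edge if the map of that edge sends the left label to the right label. Let $\mathrm{val}(\Psi)$ be the largest fraction of edges satisfied by a labeling.

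**Theorem 2** [13, Th. 1.3] *For every $\eta>0$ and every sufficiently large power of two $q$, it is $\mathcal{NP}$-hard to distinguish $\mathrm{val}(\Psi)\ge0.99$ from $\mathrm{val}(\Psi)\le q^{\eta-1}$ for instances with $|\Sigma_1|,|\Sigma_2|\le q$.*

### 2.1 The Digraph $G_{\Gamma,\Psi}$

Fix $\varepsilon\in(0,1/2)$, let $L$ be sufficiently large in terms of $\varepsilon$, and assume $U\le\kappa^{(1/2-\varepsilon)L}$. Put
$$\eta=\varepsilon/4,\qquad r=\lfloor\varepsilon L/4\rfloor,\qquad h=\lfloor (L-1)/2\rfloor-r,\qquad d=\Delta r,$$
and let $q$ be the largest power of two not exceeding $\kappa^h$. Then $\log_\kappa q\ge(1/2-\varepsilon/4)L-2$, and so
$$(1-2\eta)\log_\kappa q\ge(1/2-\varepsilon/2)L-2.$$
Since $d+1\le\kappa L$, we obtain
$$(d+1)\,U\le q^{1-2\eta}\tag{1}$$
as soon as $\varepsilon L/2\ge3+\log_2L$. Also, $d$ and $q$ are large enough for Theorems 1 and 2, whatever the value of $\Delta$.

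Let $\Gamma$ be a graph with $\nu$ vertices and maximum degree at most $d$. Let $\Psi$ be a label cover instance with $n$ edges and label sets of size at most $q$.

Replace every variable of $\Psi$ by as many *clones* as it has incident edges, so that each side has $n$ clones. A *random test* consists of a uniformly random edge of $\Psi$ and, independently for each of its two ends, a uniformly random clone of that end. Any given clone occurs in a random test with probability $1/n$. A labeling of the clones *passes* the test if the labels of the two clones satisfy the edge.

Every labeling of the clones passes a random test with probability at most $\mathrm{val}(\Psi)$. Indeed, this probability is the expected fraction of edges satisfied when each variable adopts the label of one of its clones at random. Copying an optimal labeling of $\Psi$ to the clones attains the bound.

The network $G_{\Gamma,\Psi}$ and its conflicts are built as follows.

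*Selectors.* For every vertex $v$ of $\Gamma$ and every clone $w$ there is a selector $(v,w)$. If $w$ is a left clone, the selector consists of a path of $r$ arcs, its *stem*, leading from $s$ to the root of a complete $\kappa$-ary out-tree of height $h$. The labels in $\Sigma_1$ are assigned to distinct leaves. If $w$ is a right clone, all arcs are reversed, the stem ends in $t$, and the labels come from $\Sigma_2$. All selector arcs have capacity $U$.

*Conflicts.* The $\kappa$ arcs between an inner tree node and its children are pairwise in conflict. For every edge $vv'$ of $\Gamma$ and every clone $w$, one stem arc of $(v,w)$ is in conflict with one stem arc of $(v',w)$. As $d=\Delta r$, these conflicts can be distributed so that each stem arc has at most $\Delta$ of them.

*Test arcs.* For every vertex $v$ of $\Gamma$ draw $nU$ random tests, all independently. For each test drawn for $v$, with clones $w,w'$ and map $\phi$, and for each $i\in\Sigma_1$, add an arc of capacity one from leaf $i$ of $(v,w)$ to leaf $\phi(i)$ of $(v,w')$.

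The network is acyclic and has depth $2(r+h)+1\le L$, so it is an instance of $MFCG(L,U,\Delta)$. Parallel test arcs may be merged and their total capacity truncated at $U$, since no leaf can carry more than $U$.

**Lemma 1** *Let $\alpha=\alpha(\Gamma)$ and $B=\lceil4/\eta\rceil$.*

*(i) If $\mathrm{val}(\Psi)\ge0.99$, then $\mathrm{OPT}\ge nU\alpha/200$ with probability at least $0.94$.*

*(ii) If $\mathrm{val}(\Psi)\le q^{\eta-1}$, then $\mathrm{OPT}<Bn\alpha$ with probability at least $0.99$.*

**Proof.** (i) Fix a maximum independent set $I$ of $\Gamma$ and copy an optimal labeling of $\Psi$ to the clones. Call a test drawn for $v\in I$ *good* if it is passed and each of its two clones occurs in at most $100U$ of the tests drawn for $v$.

Given one test, each of its clones occurs in at most $U$ other tests for $v$ in expectation. By Markov's inequality, a test fails to be good with probability at most $0.01+2\cdot0.01$. By Markov's inequality again, with probability at least $0.94$ at least half of the $nU\alpha$ tests drawn for $I$ are good.

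For each good test, send $1/100$ units along the $s$-$t$ path through the test arc that corresponds to the chosen labels. No selector arc carries more than $U$. Only selectors with $v\in I$ are used, and each of them uses a single leaf. So the flow is feasible, and its value is at least $nU\alpha/200$.

(ii) In a feasible flow at most one leaf of each selector carries flow, since the tree paths to two different leaves contain conflicting arcs. For each clone $w$, the vertices $v$ for which $(v,w)$ carries flow are independent in $\Gamma$. The flow therefore defines a *pattern*: for each of the $2n$ clones, a set of at most $\alpha$ vertices of $\Gamma$ with one label for each.

A pattern passes a test drawn for $v$ if it labels both clones of the test at $v$ and these labels satisfy the edge. All flow crosses the test arcs, so the value of the flow is at most the number of tests passed by its pattern.

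We have $\nu\le(d+1)\alpha$, and $d+1\le q$ by (1). Hence the number of patterns is at most
$$\Big(\sum_{i\le\alpha}\binom{\nu q}{i}\Big)^{2n}\le\Big(\frac{\mathrm e\nu q}{\alpha}\Big)^{2n\alpha}\le(\mathrm eq^2)^{2n\alpha}.$$
A fixed pattern passes each of the $\nu nU$ independent tests with probability at most $q^{\eta-1}$. By (1), the probability that it passes at least $T=Bn\alpha$ of them is at most
$$\binom{\nu nU}{T}q^{(\eta-1)T}\le\Big(\frac{\mathrm e(d+1)Uq^{\eta-1}}{B}\Big)^{T}\le\Big(\frac{\mathrm e\,q^{-\eta}}{B}\Big)^{Bn\alpha}.$$
Since $\eta B\ge4$ and $B\ge32$, the union bound over all patterns gives at most $(\mathrm e^2(\mathrm e/B)^B)^{n\alpha}<0.01$. $\square$

**Theorem 3** *For every $\varepsilon\in(0,1/2)$ there are $c>0$ and $L_0$ such that the following holds for all $L\ge L_0$, $U\ge1$ and $\Delta\ge1$. Unless $\mathcal{NP}\subseteq\mathcal{BPP}$, no randomized polynomial time algorithm for $MFCG(L,U,\Delta)$ has ratio*
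$$c\cdot\frac{\Delta L}{\log^2(\Delta L)}\cdot\min\{U,\ \kappa^{(1/2-\varepsilon)L}\}.$$
*This holds even for acyclic networks and, if $\Delta=1$, even if the conflict graph is a 2-ladder.*

**Proof.** We may assume $U\le\kappa^{(1/2-\varepsilon)L}$. Otherwise replace $U$ by the integer part of this bound, which costs a factor of at most two in $c$.

Given a SAT formula, compute $\Gamma$ by Theorem 1 and $\Psi$ by Theorem 2, and build $G_{\Gamma,\Psi}$. If the formula is satisfiable, Lemma 1 gives $\mathrm{OPT}\ge nU\alpha_1/200$ with probability at least $0.62$. If it is not, then $\mathrm{OPT}<Bn\alpha_0$ with probability at least $0.66$.

Suppose an algorithm has ratio
$$\rho\le \frac{c_0\,dU}{400B\log^2d}.$$
Its output never exceeds $\mathrm{OPT}$, so one run reaches $\mathrm{OPT}/(2\rho)$ with probability at least $1/(2\rho)$. The best of $O(\rho)$ runs does so with probability at least $0.99$. Accept the formula if the best value is at least $Bn\alpha_0$. Satisfiable formulas are accepted with probability at least $0.6$, and others with probability at most $0.34$. Hence $\mathcal{NP}\subseteq\mathcal{BPP}$. The stated bound follows from $\varepsilon\Delta L/8\le d\le\Delta L$.

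For $\Delta=1$ the conflict graph consists of isolated edges and isolated vertices. For each arc $a$ without a conflict, add a new $s$-$t$ path of three unit arcs. Put the first two in conflict with each other and the third in conflict with $a$. The new paths cannot carry flow, and the conflict graph becomes a 2-ladder. $\square$

## 3 Approximating *MFCG* with Bounded Capacities

### 3.1 A Greedy Solution

Start from $x=0$ and add unit flows on $s$-$t$ paths for as long as the result stays feasible. There are at most $mU$ steps, and each is carried out by enumerating all $s$-$t$ paths. The support of the final flow $x$ has at most $L|x|$ arcs.

Decompose an optimal integral acyclic flow $f$ into unit paths. None of them can be added to $x$. So each of them contains an arc $b$ of the support of $x$, or an arc in conflict with such an arc $b$. Charge the path to $b$. If $f_b>0$, then $f$ uses no arc in conflict with $b$, and at most $U$ paths are charged to $b$. If $f_b=0$, at most $\Delta U$ paths are charged to $b$. Thus $\mathrm{OPT}\le\Delta U\cdot L|x|$.

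**Theorem 4** *$MFCG(L,U,\Delta)$ has a deterministic polynomial time algorithm with ratio $\Delta LU$.* $\square$

### 3.2 The Linear Program $LP(R)$

For large $U$ we first resolve the conflicts at random and then let a linear program override some of these decisions.

Draw independent uniform numbers $\xi_a\in[0,1]$ for $a\in A$; only their order matters. Let $R$ be the set of arcs $a$ with $\xi_a<\xi_b$ for all neighbors $b$ of $a$ in $H$. Then $R$ is independent in $H$, and $\Pr[a\in R]\ge1/\kappa$.

Let $S$ be any independent set of $H$. The events $\{a\in R\}$ for $a\in S$ are all increasing in the variables $1-\xi_b$ $(b\in S)$ and $\xi_b$ $(b\notin S)$. By Harris' inequality [10], increasing events of independent variables are positively correlated. Therefore
$$\Pr[W_1\cup W_2\subseteq R]\ \ge\ \kappa^{-|W_2|}\,\Pr[W_1\subseteq R]\qquad\text{for all }W_1,W_2\subseteq S.\tag{2}$$

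A *bundle* is a feasible flow that is a sum of at least one and at most $U$ unit flows on $s$-$t$ paths. There are at most $(m+1)^{LU}$ bundles. The following program has a variable $z_y\ge0$ for each bundle $y$.

$$LP(R)=\max\ \sum_y|y|\,z_y$$
subject to
$$\sum_y y_a\,z_y\le u_a\qquad\forall a\in A,\tag{3}$$
$$\sum_{y:\,y_a>0}z_y\le1\qquad\forall a\in A\setminus R.\tag{4}$$

Thus an arc of $R$ may be shared by many bundles, while any other arc belongs, fractionally, to at most one.

**Lemma 2** *Given $R$, a feasible flow of expected value at least $LP(R)/(16\Delta L)$ can be found in polynomial time.*

**Proof.** Compute an optimal $z$ and fix a decomposition of each bundle into unit paths. By (3), $\sum_yz_y\le mU$. Perform $mU$ independent trials. Each trial draws the bundle $y$ with probability $z_y/(4\Delta L\,mU)$, and draws nothing with the remaining probability. The expected number of unit paths drawn is $LP(R)/(4\Delta L)$.

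Discard a path $P$ of a drawn bundle if

- another trial draws a bundle using an arc outside $R$ that is in conflict with an arc of $P$, or
- for some $a\in P$, the bundles drawn in the other trials put more than $u_a$ units on $a$ in total.

Condition on the trial that produced $P$. At most $\Delta L$ arcs are in conflict with arcs of $P$, so by (4) the first event has probability at most $1/4$. By (3) and Markov's inequality, so does the second. Hence $P$ remains with probability at least $1/2$.

Suppose two remaining paths contain conflicting arcs. They come from different trials, because bundles are feasible. One of the two arcs lies outside $R$, so the path containing the other arc was discarded, a contradiction. Finally, the remaining paths put at most $2u_a$ units on each arc $a$. Sending half a unit along each of them proves the lemma. $\square$

### 3.3 The Expected Value of $LP(R)$

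The objects in this subsection serve only the analysis. Assume $\mathrm{OPT}>0$. Let $f$ be an optimal integral flow with acyclic support $S$. All arcs and paths below lie in $S$, and all paths lead from $s$ to $t$.

Start a walk in $s$ and leave each node along an arc chosen with probability proportional to $f$, until $t$ is reached. By induction along a topological order, the walk uses the arc $a$ with probability $f_a/\mathrm{OPT}$. Define the *mass* $\mu(P)$ of a path $P$ as $\mathrm{OPT}$ times its probability.

For arcs $a_1,\dots,a_k$, not necessarily distinct, let $\mu(a_1,\dots,a_k)$ be the mass of the paths containing all of them. Then $\mu(a)=f_a$. Put $p(a\mid b)=\mu(a,b)/f_b$. Since paths have at most $L$ arcs,
$$\sum_a p(a\mid b)\le L,\qquad\sum_{a_1,\dots,a_k}\mu(a_1,\dots,a_k)\le L^k\,\mathrm{OPT}.\tag{5}$$

Call $(a,b,c)$ a *chain* if these arcs occur on some path in this order or in the reverse order, where $b$ may coincide with $a$ or $c$. As $S$ is acyclic, their order is the same on every path containing them. Given that the walk uses $b$, its parts before and after $b$ are independent. So every chain satisfies
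$$\mu(a,b,c)=f_b\,p(a\mid b)\,p(c\mid b)=\mu(b,c)\,p(a\mid b)>0.\tag{6}$$

Let $D(a)$ be the set of arcs of $S$ at distance at most two from $a$ in $H$, including $a$ itself. Since $S$ is independent in $H$, we have $|D(a)|\le1+\Delta(\Delta-1)\le\Delta^2$. For a 2-ladder, $D(a)=\{a\}$. Put
$$\tilde\mu(a,b,c)=\sum_{a'\in D(a),\ c'\in D(c)}\mu(a',b,c'),\qquad M_1=4\Delta^4L^3,\qquad M_2=4L^3.$$
A path is *regular* if every chain $(a,b,c)$ on it satisfies
$$\tilde\mu(a,b,c)\le M_1\,\mu(a,b,c)\qquad\text{and}\qquad p(a\mid c)\le M_2\,p(a\mid b).\tag{7}$$

**Lemma 3** *The regular paths have total mass at least $\mathrm{OPT}/2$.*

**Proof.** The mass of the paths that are not regular is at most the sum of $\mu(a,b,c)$ over all chains violating (7).

The relation $a'\in D(a)$ is symmetric. So by (5), the chains violating the first inequality contribute at most
$$\frac1{M_1}\sum_{a,b,c}\tilde\mu(a,b,c)\le\frac{\Delta^4L^3\,\mathrm{OPT}}{M_1}=\frac{\mathrm{OPT}}4.$$
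By (6) and (5), the chains violating the second contribute at most
$$\frac1{M_2}\sum_{b,c}\mu(b,c)\sum_ap(a\mid c)\le\frac{L^3\,\mathrm{OPT}}{M_2}=\frac{\mathrm{OPT}}4.\qquad\square$$

On each regular path we will select an interval of arcs that need not belong to $R$. Paths will then be grouped into bundles by one end of this interval. The next lemma chooses the interval. We write $[j,k]=\{j,\dots,k\}$.

**Lemma 4** *Let $\delta(i,j)\ge0$ for $i,j\in[1,\ell]$. There are an index $g$, a number $\tau\ge0$ and a set $C\subseteq[1,\ell]$ such that*
$$\big|[j,k]\setminus C\big|-\delta(i,j)-\delta(i,k)+\tau\cdot\mathbf 1_{\{j\le g\le k\}}\ \le\ \ell/2\qquad\text{for all } j\le i\le k.\tag{8}$$
*Moreover, either $C=\emptyset$ and $\tau=0$, or $C$ is an interval with ends $g$ and $g'$, in either order, and $\tau=\delta(g',g)$.*

**Proof.** For $j\le i\le k$ let $V(j,i,k)=k-j+1-\delta(i,j)-\delta(i,k)$. Let its maximum $V^*$ be attained at $(j^*,i^*,k^*)$. If $V^*\le\ell/2$, take $C=\emptyset$, $\tau=0$ and $g=1$.

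Otherwise, reversing the order of the indices if necessary, assume $i^*\ge(\ell+1)/2$. Take $g=j^*$, $g'=i^*$, $C=[j^*,i^*]$ and $\tau=\delta(i^*,j^*)$. The following cases cover all triples.

*Case 1.* $k\le i^*$. Then $[j,k]\setminus C\subseteq[1,j^*-1]$, so the left side of (8) is at most $j^*-1+\tau$. This is less than $\ell/2$, because $\ell/2<V^*\le\ell-j^*+1-\tau$.

*Case 2.* $j>j^*$. The indicator vanishes and $[j,k]\setminus C\subseteq[i^*+1,\ell]$. The left side is at most $\ell-i^*<\ell/2$.

*Case 3.* $j\le j^*$ and $k>i^*$. Then $C\subseteq[j,k]$, and the left side equals
$$V(j,i,k)-|C|+\tau\ \le\ V^*-|C|+\tau\ =\ k^*-i^*-\delta(i^*,k^*)\ \le\ \ell-i^*<\ell/2.\qquad\square$$

For a regular path $P=(e_1,\dots,e_\ell)$, apply Lemma 4 with
$$\delta(i,j)=-\log_\kappa p(e_j\mid e_i).$$
The *anchor* of $P$ is the arc $e_g$. Its *level* is the number $\theta\in\{1,\frac12,\frac14,\dots\}$ with $\theta\le\kappa^{-\tau}<2\theta$. Put $W(P)=\{e_l:l\notin C\}$. For any path $Q$, let $\omega(P,Q)$ be the number of arcs $b\in W(P)$ such that $D(b)$ meets $Q$. None of these choices depends on $R$. Finally, set
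$$K=8M_1L^3\kappa^{L/2}.$$

**Lemma 5** *Let $P$ be a regular path with anchor $a$ and level $\theta$.*

*(i) Every $e\in P\setminus W(P)$ satisfies $\theta\le M_2\,p(a\mid e)$.*

*(ii) Every $e\in P$ satisfies*
$$\sum_{Q\ni e}\mu(Q)\,\kappa^{\omega(P,Q)}\le\frac{Kf_e}{8L}\qquad\text{and}\qquad\sum_{Q\ni e,\,a}\mu(Q)\,\kappa^{\omega(P,Q)}\le\frac{K\theta f_e}{4L}.$$

**Proof.** (i) The triple $(a,e,e_{g'})$ is a chain on $P$. So (7) gives $\theta\le\kappa^{-\tau}=p(a\mid e_{g'})\le M_2\,p(a\mid e)$.

(ii) Let $e=e_i$. For a path $Q$ containing $e$, let $j$ and $k$ be the smallest and the largest index $l$ such that $D(e_l)$ meets $Q$. Then $j\le i\le k$ and $\omega(P,Q)\le|[j,k]\setminus C|$. By (7) and (6), the paths $Q$ with a given pair $(j,k)$ have mass at most
$$\tilde\mu(e_j,e_i,e_k)\le M_1f_e\,\kappa^{-\delta(i,j)-\delta(i,k)}.$$
By (8), they contribute at most $M_1f_e\kappa^{L/2}$ to the first sum. If $Q$ also contains $a$, then $j\le g\le k$, and (8) gives the additional factor $\kappa^{-\tau}<2\theta$. Summing over the at most $L^2$ pairs $(j,k)$ proves both bounds. $\square$

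**Lemma 6** $\ \mathbb E[LP(R)]\ \ge\ \mathrm{OPT}\big/\big(2^{10}\Delta^4L^{10}\kappa^{L/2}\big)$.

**Proof.** For a regular path $P$ let $\mathcal E_P$ be the event $W(P)\subseteq R$. It has positive probability by (2).

*Step 1: correlations.* Let $P$ and $Q$ be regular, and let $W'$ be the set of arcs $b\in W(P)$ with $D(b)\cap Q=\emptyset$. The closed neighborhoods of $W'$ and of $Q$ in $H$ are disjoint. So the events $W'\subseteq R$ and $\mathcal E_Q$ depend on disjoint sets of the variables $\xi$, and they are independent. Together with (2) this gives
$$\Pr[\mathcal E_P\cap\mathcal E_Q]\le\Pr[W'\subseteq R]\,\Pr[\mathcal E_Q]\le\kappa^{\omega(P,Q)}\Pr[\mathcal E_P]\,\Pr[\mathcal E_Q].\tag{9}$$

*Step 2: removing overloaded paths.* Give each regular path $P$ the random weight $\mu(P)/\Pr[\mathcal E_P]$ if $\mathcal E_P$ occurs, and weight zero otherwise. The *class* $(a,\theta)$ consists of the regular paths with anchor $a$ and level $\theta$. Let $Y_e$ be the total weight of the regular paths through $e$, and let $Y_e^{a,\theta}$ be the part due to the class $(a,\theta)$. A path $P$ of this class is *kept* if $\mathcal E_P$ occurs and
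$$Y_e\le Kf_e\quad\text{and}\quad Y^{a,\theta}_e\le K\theta f_e\qquad\text{for all }e\in P.$$

By (9), the expected weight of a regular path $Q$ given $\mathcal E_P$ is at most $\mu(Q)\kappa^{\omega(P,Q)}$. All paths in the class of $P$ contain $a$. Hence Lemma 5(ii) and Markov's inequality show that, given $\mathcal E_P$, the path $P$ fails to be kept with probability at most
$$L\Big(\frac1{8L}+\frac1{4L}\Big)<\frac12.$$
By Lemma 3, the total weight $Z$ of the kept paths satisfies $\mathbb E[Z]\ge\mathrm{OPT}/4$.

*Step 3: forming bundles.* Fix $R$. Let $X^{a,\theta}$ be the flow formed by the kept paths of the class $(a,\theta)$ with their weights. By the definition of kept paths,
$$\sum_{a,\theta}X^{a,\theta}\le Kf\qquad\text{and}\qquad X^{a,\theta}\le K\theta f.$$
The flow $X^{a,\theta}/(K\theta)$ is thus bounded by $f$. All its paths contain $a$, so its value is at most $f_a\le U$.

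Consider the $s$-$t$ flows that are bounded by $f$, vanish outside the support of $X^{a,\theta}$, and have value at most $U$. They form an integral polytope, since they correspond to circulations with integer capacities after adding a return arc of capacity $U$. Each nonzero integral point is a bundle, because $S$ is acyclic and free of conflicts. Therefore
$$\frac{X^{a,\theta}}{K\theta}=\sum_y\lambda^{a,\theta}_y\,y,\qquad\lambda_y^{a,\theta}\ge0,\qquad\sum_y\lambda^{a,\theta}_y\le1,$$
where only bundles inside the support of $X^{a,\theta}$ occur. Define
$$z_y=\frac1{2M_2L}\sum_{a,\theta}\theta\,\lambda_y^{a,\theta}.$$
Then
$$\sum_yz_y\,y=\frac{1}{2M_2LK}\sum_{a,\theta}X^{a,\theta}\le f.$$
So (3) holds, and the objective value of $z$ is $Z/(2M_2LK)$.

It remains to check (4) for $e\in S\setminus R$, as arcs outside $S$ are not used. Suppose a bundle $y$ with $\lambda^{a,\theta}_y>0$ uses $e$. Then $e$ lies on a kept path $P$ of the class $(a,\theta)$. Since $W(P)\subseteq R$, we have $e\notin W(P)$, and Lemma 5(i) gives $\theta\le M_2\,p(a\mid e)$. For fixed $a$, the powers of two obeying this bound sum to at most $2M_2\,p(a\mid e)$. By (5),
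$$\sum_{y:\,y_e>0}z_y\le\frac1{2M_2L}\sum_a2M_2\,p(a\mid e)\le1.$$

Thus $z$ is feasible and $\mathbb E[LP(R)]\ge\mathrm{OPT}/(8M_2LK)$. Finally, $8M_2LK=2^{10}\Delta^4L^{10}\kappa^{L/2}$. $\square$

The algorithm draws $R$, solves the linear program and rounds its solution. Lemmas 2 and 6 give the following.

**Theorem 5** *For all fixed $L,U,\Delta$, the problem $MFCG(L,U,\Delta)$ has a randomized algorithm with ratio $2^{14}\Delta^5L^{11}(\Delta+1)^{L/2}$ and running time $m^{O(LU)}$.* $\square$

**Corollary 1** *For every $\varepsilon\in(0,1)$ there is $L_1$ such that the following holds for all fixed $L\ge L_1$, $U\ge1$ and $\Delta\ge1$. Let*
$$\rho^*=\min\{\Delta LU,\ (\Delta+1)^{L/2}\}.$$
*Then $MFCG(L,U,\Delta)$ has a randomized polynomial time algorithm with ratio $(\rho^*)^{1+\varepsilon}$. It has none with ratio $(\rho^*)^{1-\varepsilon}$ unless $\mathcal{NP}\subseteq\mathcal{BPP}$.*

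**Proof.** For large $L$ we have $2^{14}\Delta^5L^{11}\le\kappa^{\varepsilon L/2}$ for every $\Delta$. So Theorems 4 and 5 give the upper bound.

For the lower bound apply Theorem 3 with $\varepsilon/2$. For large $L$ we have $c\Delta L/\log^2(\Delta L)\ge(\Delta L)^{1-\varepsilon}$ for every $\Delta$. The excluded ratio is then at least $\min\{(\Delta LU)^{1-\varepsilon},\kappa^{(1-\varepsilon)L/2}\}=(\rho^*)^{1-\varepsilon}$. $\square$

## 4 *MFCG* with Arbitrary Capacities

The ratio in Theorem 5 does not depend on $U$, but the running time does. For large $\Delta$ and $L$ this cannot be avoided. The argument is a network version of the classical product construction for independent sets (cf. [9]).

Let $\Gamma$ have $\nu$ vertices and maximum degree at most $\Delta$. Take a complete $\nu$-ary out-tree of height $L-1$ with root $s$ and capacities $\nu^{L-1}$. Join every leaf to $t$ by an arc of capacity one. At each inner node, identify the outgoing arcs with the vertices of $\Gamma$ and let the edges of $\Gamma$ be their conflicts.

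A feasible flow uses at most $\alpha(\Gamma)$ arcs out of each inner node, so it reaches at most $\alpha(\Gamma)^{L-1}$ leaves. Using a maximum independent set at every inner node attains this number. Hence $\mathrm{OPT}=\alpha(\Gamma)^{L-1}$.

**Theorem 6** *Consider MFCG with depth at most $L$, conflict degree at most $\Delta$ and arbitrary capacities. It has a randomized polynomial time algorithm with ratio $(\Delta+1)^L$. For fixed $\Delta\ge d_0$ and $L\ge2$, it has none with ratio $\frac13(c_0\Delta/\log^2\Delta)^{L-1}$ unless $\mathcal{NP}\subseteq\mathcal{BPP}$.*

**Proof.** Compute a maximum flow on the arcs of $R$. By (2), each path of an optimal flow lies in $R$ with probability at least $\kappa^{-L}$. This proves the upper bound.

For the lower bound, apply the tree construction to the graphs of Theorem 1 with $d=\Delta$. It has polynomial size and creates a gap of $(\alpha_1/\alpha_0)^{L-1}$. An algorithm with the stated ratio, repeated as in the proof of Theorem 3, distinguishes the two cases. $\square$

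**Remark 1** When $\Delta$ and $L$ both tend to infinity, Theorem 6 gives the threshold $(\Delta+1)^{(1-o(1))L}$ for arbitrary capacities. For 2-ladders with capacities that grow with the input, Theorems 3 and 6 only place the threshold between $2^{(1/2-o(1))L}$ and $2^L$. We leave this case open.
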